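# Tight One-Pass Space Bounds for PMI Embeddings, Zipfian Rank Lists and Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact counting of $n$ word pairs over a vocabulary of $V\le n$ words takes about $\min\{n,V^2\}$ space. We determine, up to logarithmic factors, how much of this is needed for three tasks based on pointwise mutual information (PMI), when the pairs are read once and in arbitrary order.

A rank-$d$ approximation of the smoothed PMI matrix, with squared error within $1+\varepsilon$ of optimal, takes $\tilde\Theta(\min\{V^2,n^{2/3}(Vd/\varepsilon)^{1/3}\})$ bits. This holds for $\varepsilon\le1/2$, $2\le d\le\varepsilon^3V$ and $n$ above a constant multiple of $Vd/\varepsilon$. Exact top-$k$ lists take $\tilde\Theta(\min\{V^2,n^{1/(1+s)}V^{s/(1+s)}\})$ bits, when the magnitudes of each word's smoothed PMIs decay with a fixed Zipf exponent $s$ and $n/V$ exceeds a constant. Mutual information, to a fixed relative error, takes $\tilde\Theta(\min\{V^2,V+\sqrt n\})$ bits. The lower bounds are unconditional.

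## 1 Introduction

Van Durme and Lall [2009] studied the computation of PMI in one pass, when there is no room to store every co-occurrence explicitly. Their analysis assumes independent draws and Zipfian PMIs, and their counters still spend some memory on each distinct pair. We ask how much memory PMI really requires when nothing is assumed about the order of the stream.

We answer this for rank lists, for word embeddings, and for the average PMI. The table gives the answers up to logarithmic factors, each capped at $V^2$. Its last column takes $n=V^2$, as is roughly true of the corpus of Van Durme and Lall, with $s=1$ and constant $d$ and $\varepsilon$.

| Task | Conditions | One-pass space | At $n=V^2$ |
|---|---|---|---|
| Exact rank lists | Zipfian magnitudes; $n/V$ above a constant | $n^{1/(1+s)}V^{s/(1+s)}$ | $V^{3/2}$ |
| Embedding, relative error | smoothed PMI; $\varepsilon\le\frac12$; $2\le d\le\varepsilon^3V$; $\varepsilon n/(Vd)$ above a constant | $n^{2/3}(Vd/\varepsilon)^{1/3}$ | $V^{5/3}$ |
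| Mutual information, relative error | fixed $\varepsilon$ | $V+\sqrt n$ | $V$ |

The algorithms rest on one observation. Counts are integers, so a model that fits the PMIs well predicts most small counts *exactly*, and a stream has room for only a few large counts. A hashed counter can therefore be decoded by subtracting the predictions of a model. For embeddings the model is unknown, and we learn it from the counters themselves, one sampling rate at a time.

## 2 Problem Definition and Notation

The stream has $\ell\le n$ pairs $\langle x,y\rangle\in[V]^2$, where $n\ge V$ is known and $V$ is large. Write $c(x,y)$, $c(x)$ and $c(y)$ for the joint and marginal counts, and put $q(x,y)=c(x)c(y)/\ell$. An observed pair has $\mathrm{PMI}(x,y)=\lg(c(x,y)/q(x,y))$. We often index the cells $\langle x,y\rangle$ by a single letter $i$. Since $\sum_i c_i=\sum_i q_i=\ell$, for every $T>0$,

$$|\{i: c_i+q_i\ge T\}|\le 2n/T. \tag{1}$$

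To make every entry finite, we use a *smoothed* matrix $M_i=f_i(c_i)$, with one of the choices

$$f_i(t)=\lg\frac{t+1}{q_i+1},\qquad f_i(t)=\lg\Big(1+\frac t{q_i}\Big),\qquad f_i(t)=\lg(1+t).$$

Cells with $q_i=0$ always use the last formula.[1] Let $B=2\lg(n+1)$. Because $\lg(1+z)\ge z$ on $[0,1]$, each choice satisfies, for $0\le t\le n$,

$$|f_i(t)|\le B,\qquad f_i(t+1)-f_i(t)\ge\frac1{t+q_i+1}. \tag{2}$$

We consider three problems.

**Rank lists.** For every $x$, output its $k$ observed partners of highest PMI, in order. The stream is promised to be *$s$-Zipfian* for a fixed $s>0$. This means that, with the first smoothing, the $j$-th largest magnitude in each row of $M$ is at most $Bj^{-s}$.

**Embedding.** Let $M_d$ be a best rank-$d$ approximation of $M$, and let $\mathrm{OPT}=\|M-M_d\|_F^2$. Output, in factored form, a matrix $L$ of rank at most $d$ with $\|M-L\|_F^2\le(1+\varepsilon)\mathrm{OPT}$. Any of the three smoothings may be used, and there is no promise on the stream. We assume $0<\varepsilon\le1/2$ and $2\le d\le\varepsilon^3V$.

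**Mutual information.** Estimate $I=\frac1\ell\sum_i c_i\ln(c_i/q_i)$ within a factor $1\pm\varepsilon$, where $1/n\le\varepsilon\le1/2$. Again there is no promise. Put $\phi(t,q)=t\ln(t/q)-t+q$, with $\phi(0,q)=q$, so that $G:=\ell I=\sum_i\phi(c_i,q_i)$. Applying $\ln z\le z-1$ to $\sqrt{q/t}$ and to $t/q$ gives, for $q>0$,

$$(\sqrt t-\sqrt q)^2\le\phi(t,q)\le (t-q)^2/q. \tag{3}$$

Algorithms are randomized and must succeed with probability $2/3$ on every admissible stream. Space is the number of bits held during the pass. The computation after the pass may use real arithmetic. The notation $\tilde O$ hides powers of $\log n$, which for rank lists may depend on $s$.

## 3 Motivation

Each of the three problems has its own history. We describe the closest work, and then the ideas that we borrow.

**Associated Words** Van Durme and Lall [2009] bounded the time needed to keep rank lists explicitly, and gave a buffered heuristic. Campagna and Pagh [2010] proved worst-case space lower bounds for finding similar pairs, and gave an approximation algorithm for random order. Goyal *et al.* [2012] and Tai *et al.* [2018] estimated PMI from sketches on real text. Our lists are exact in any order, at the price of a Zipf condition that covers negative as well as positive PMIs.

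**Word Embeddings** Levy and Goldberg [2014] connected word embeddings to the factorization of PMI matrices. For *untransformed* counts, relative error is possible in one pass with about $Vd/\varepsilon$ space [Boutsidis *et al.*, 2016]. For logarithms of counts, Liang *et al.* [2020] used three passes and Jiang *et al.* [2021] used one. Both need only $V\cdot\mathrm{poly}(d\log n/\varepsilon)$ space, but both incur additive error, which in the latter is $\varepsilon\|M\|_F^2$. Woodruff and Zhong [2016] showed that relative error is expensive for certain other transformations. To our knowledge, no earlier one-pass algorithm attains relative error for PMI in space polynomially below $\min\{n,V^2\}$.

**Measuring Dependence** Indyk and McGregor [2008] showed that mutual information has a small-space additive approximation, while relative error needs $\Omega(V)$ space. We find that their bound is tight up to logarithms for $n\le V^2$, and that $\min\{\sqrt n,V^2\}$ replaces it for longer streams.

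**Borrowed Ideas** Decoding a linear hash against a guess is syndrome coding [Wyner, 1974], and Chen and Zhang [2017] subtract a bias from a sketch. Using a coarse solution to decode a finer sketch follows Kapralov *et al.* [2014]. We also use entry sampling [Achlioptas and McSherry, 2007] and precision sampling [Andoni *et al.*, 2011]. Our lower bounds hide data by adding counts, as do Guha *et al.* [2008] and the first example of Van Durme and Lall.

## 4 Lower Bound

The end of a stream can decide which of the earlier counts matter. The next example shows how, and what it costs in stream length.

**Example 1 (flooding):** For a matrix $S$ of signs, let

$$Z=S\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

All rows and columns of $Z$ sum to zero. Suppose that $Z$ is $V\times W$, discarding a word if $V$ is odd. The stream begins with $2+Z_{xy}$ copies of each pair. It then *spares* some of the $W$ columns and *floods* the others, adding $T$ copies of each of their pairs.

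All rows have the same total, so $q=2$ in spared columns and $q=T+2$ in flooded ones. A spared entry of $M$ takes one of two known values, at least $1/2$ apart, according to the sign $Z_{xy}$. A flooded entry equals $\mu+\nu Z_{xy}$, where $\mu$ and $\nu$ do not depend on the cell and $0<\nu\le2/T$. The stream has length at most $VW(T+2)$.

**Theorem 1:** One-pass algorithms need the following numbers of bits.

(a) Rank lists, even for $k=1$, need $\Omega(\min\{V^2,n^{1/(1+s)}V^{s/(1+s)}\})$ if $n/V$ exceeds a constant depending on $s$.

(b) Embedding needs $\Omega(\min\{V^2,n^{2/3}(Vd/\varepsilon)^{1/3}\})$ if $\varepsilon n/(Vd)$ exceeds an absolute constant.

(c) Mutual information, to any fixed factor, needs $\Omega(\min\{V^2,V+\sqrt n\})$.

(d) Rank-3 embedding of the positive part $\max\{M,0\}$, with the first smoothing, needs $\Omega(\min\{V^2,n\})$. So do top-1 lists, if the only promise is that each $x$ has at most two partners of positive PMI.

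Part (d) explains why our upper bounds keep the negative entries. Every part reduces to the standard bound for random access codes [Ambainis *et al.*, 2002].

**Lemma 1:** Suppose that $b$ uniform signs are encoded in a message, using randomness shared with the decoder. If a uniformly chosen sign can be recovered with probability at least $0.6$, then the message has $\Omega(b)$ bits.

**Proof of Lemma 1:** Let $H$ be the binary entropy. By Fano's inequality, subadditivity and the concavity of $H$, the signs have entropy at most $bH(0.4)$ given the message and the randomness. The message therefore has entropy at least $b(1-H(0.4))$. $\square$

**Proof of Theorem 1:** In each part, the message is the algorithm's memory after a prefix that depends on the signs. The decoder supplies the rest of the stream. Below, $\Gamma$ is a sufficiently large constant integer.

*(a)* In Example 1, let $W$ be the largest even integer not exceeding $\min\{V,(n/(5V))^{1/(1+s)}\}$, and let $T=\lceil2W^s\rceil$. The length is at most $5VW^{1+s}\le n$. To learn $Z_{xy}$, spare column $y$ alone.

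Spared entries have magnitude at most 1, and flooded ones at most $2/T\le W^{-s}$, so the stream is $s$-Zipfian. The ratio $c/q$ is $1\pm1/2$ in column $y$ and $1\pm1/(T+2)$ in the flooded columns. Hence $y$ is the top partner of $x$ exactly when $Z_{xy}=1$. Lemma 1 gives $\Omega(VW)$.

*(b)* Put $\lambda=\varepsilon n/(Vd)$ and assume $\lambda\ge\Gamma^2$. Let $W$ be the largest even integer not exceeding $\min\{V,d\lambda^{2/3}/(\Gamma\varepsilon)\}$, and let $T=\lceil\sqrt\Gamma\lambda^{1/3}\rceil$. Then $W\ge d$, the length is at most $2n/\sqrt\Gamma\le n$, and

$$T^2\ge\Gamma\max\{1,\varepsilon W/d\}.$$

Spare $d-1$ columns, and let $Z'$ be the flooded part of $Z$. The spared columns and the constant block $\mu$ together have rank at most $d$, so $\mathrm{OPT}\le\nu^2\|Z'\|_F^2$.

On the flooded columns, $L-\mu$ has rank at most $d+1$. The squared error of $L$ there is thus at least $\nu^2(\|Z'\|_F^2-(d+1)\|Z\|_2^2)$. When the algorithm succeeds, its squared error on the spared columns is therefore at most

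$$\nu^2\big(\varepsilon VW+(d+1)\|Z\|_2^2\big).$$

For uniform signs, $\mathbb E\|Z\|_2^2=4\,\mathbb E\|S\|_2^2=O(V)$ [Vershynin, 2018, Theorem 4.4.5]. So this bound has expectation $O(Vd/\Gamma)$.

To recover a sign, choose one of its four cells at random. Spare that cell's column and $d-2$ random others, and round the entry of $L$ to the nearer of its two possible values. If the sign was chosen uniformly, the cell is uniform among the $V(d-1)$ spared cells. Each wrongly rounded cell contributes at least $1/16$ to the squared error. The decoder thus errs with probability at most $1/3+O(1/\Gamma)\le0.4$, and Lemma 1 gives $\Omega(VW)$.

*(c)* Divide a $u\times u$ matrix into $2\times2$ blocks. The prefix gives each block the counts $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}2&0\\0&2\end{smallmatrix}\right)$, according to a sign. To read a block, set $a_x=1$ on its two rows and $a_x=\Gamma u$ elsewhere, and define $a'_y$ likewise. Append $a_xa'_y-1$ copies of each pair.

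Now $q(x,y)=a_xa'_y$, and $|c-q|\le1$ everywhere. The chosen block contributes either $0$ or $4\ln2$ to $G$. By (3), all other cells contribute at most $4u/(\Gamma u)+u^2/(\Gamma u)^2\le5/\Gamma$. The length is known and is at most $\Gamma^2u^4$. A constant-factor estimate of $I$ thus reveals the sign, which gives $\Omega(u^2)=\Omega(\min\{V^2,\sqrt n\})$.

For completeness we also derive the known $\Omega(V)$ bound, using streams of length at most $V$. Take two columns, and give each of $\Theta(V/\Gamma)$ rows the counts $(a,a)$, where $a\in\{1,\Gamma\}$ encodes a sign. Include the prefix length, of $O(\log V)$ bits, in the message. To read a row, raise it to $(a+1,a)$ and add a new row $(\Gamma,\Gamma+1)$. The column totals stay equal, so only these two rows contribute to $G$. If $a=1$ then $G\ge\ln(32/27)$, and otherwise $G\le1/\Gamma$ by (3).

*(d)* Take counts $2+Z$ on a $u\times u$ block, with $u\ge12$. Add one column with count $10u$ in each of these rows, and one row with count $10u$ in each of these columns. To read $Z_{xy}$, append ten copies of $\langle x,y\rangle$. The length is $22u^2+10$.

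Throughout the block $6<q<11$, so its only positive entry is $\langle x,y\rangle$, whose count is $12+Z_{xy}$. The positive part therefore has rank at most 3. It must be output exactly, and it reveals $Z_{xy}$.

For lists, split the added row into $u$ rows, one per column. Each row now has at most two positive entries. The top partner of $x$ is $y$ exactly when $(12+Z_{xy})/(12u+10)>1/u$, that is, when $Z_{xy}=1$. In both cases take $u=\Theta(\min\{V,\sqrt n\})$. $\square$

## 5 Algorithm

We now match parts (a)–(c). Exact counting takes $\tilde O(V^2)$ bits, so only the other term of each minimum is at issue.

**Theorem 2:** There are one-pass algorithms with the following guarantees.

(a) On an $s$-Zipfian stream, all counts, and hence all rank lists, can be recovered from $\tilde O(n^{1/(1+s)}V^{s/(1+s)})$ bits.

(b) If $n\ge Vd/\varepsilon$, an embedding can be computed from $\tilde O(n^{2/3}(Vd/\varepsilon)^{1/3})$ bits.

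(c) Mutual information can be estimated within $1\pm\varepsilon$ from $\tilde O(V+\sqrt n/\varepsilon^3)$ bits.

The time per pair is $\tilde O(1)$ in (a) and (b), and $\tilde O(\varepsilon^{-2})$ in (c). The computation after the pass takes polynomial time.

All three algorithms count the marginals exactly, in $O(V\log n)$ bits, so $q_i$ and $f_i$ are known at the end. For the joint counts they use CountSketch [Charikar *et al.*, 2004]. With capacity $K$ and failure probability $\delta$, this is a random linear map from $\mathbb Z^J$ to $O(K\log(J/\delta))$ integer counters. An update touches $O(\log(J/\delta))$ of them. For any fixed vector $v$, with probability $1-\delta$ it gives estimates satisfying

$$(\hat v_i-v_i)^2\le\mathrm{tail}_K(v)/K\quad\text{for all }i, \tag{4}$$

where $\mathrm{tail}_K(v)$ is the sum of the squared coordinates after the $K$ largest squares are removed. In particular, a vector with at most $K$ nonzeros is recovered exactly.

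A *table* for a set $\Omega$ of cells has two parts. One is a CountSketch of $c$ restricted to $\Omega$. The other is a fingerprint $\sum_{i\in\Omega}c_iz^i\bmod p$, where cells are numbered from $1$ to $V^2$, $p>\max\{n,V^2/\delta\}$ is a prime of that order, and $z$ is uniform modulo $p$.

To *decode* a table with a guess $g$, subtract the sketch of $g$ restricted to $\Omega$, and add the resulting estimates to $g$. Accept if the values on $\Omega$ all lie in $\{0,\dots,n\}$ and match the fingerprint.

Guesses come from models of the PMI matrix. For a real matrix $F$, let $g_i(F)$ be a value $t\in\{0,\dots,n\}$ minimizing $|f_i(t)-F_i|$.

**Lemma 2:** Fix $\Omega$ and $g$. With probability at least $1-2\delta$, decoding accepts no wrong answer, and it accepts if $g$ and $c$ differ in at most $K$ cells of $\Omega$.

**Lemma 3:** For every $F$ and every $T\ge1$, the number of cells with $g_i(F)\ne c_i$ is at most

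$$\frac{2n}T+\Big|\Big\{i:|M_i-F_i|\ge\frac1{4T}\Big\}\Big|\;\le\;\frac{2n}T+16T^2\|M-F\|_F^2.$$

**Proof of Lemma 2:** A wrong answer is accepted only if $z$ is a root of a nonzero polynomial of degree at most $V^2$, chosen independently of $z$. The second claim follows from (4). $\square$

**Proof of Lemma 3:** By (1), we may set aside the cells with $c_i+q_i\ge T$. In any other cell with $g_i\ne c_i$, (2) gives $|f_i(g_i)-f_i(c_i)|\ge1/(2T)$. The choice of $g_i$ gives $|f_i(g_i)-f_i(c_i)|\le2|M_i-F_i|$. $\square$

**Proof of Theorem 2(a):** Keep one table for all cells, with $\delta=1/10$, and decode it with $g(0)$. This is the guess that words are independent. On an $s$-Zipfian stream, at most $V(4BT)^{1/s}$ cells have $|M_i|\ge1/(4T)$. By Lemmas 2 and 3, capacity $2n/T+V(4BT)^{1/s}$ suffices. Take $T=(n/V)^{s/(1+s)}$. $\square$

### 5.1 Embeddings

Here we have no model to start from, and even the best model may leave too many counts wrong. Algorithm 1 deals with both problems by keeping tables for samples of doubling density. Each decoded sample gives a model with which to decode the next. We will show that decoding can fail only when $\mathrm{OPT}$ is so large that the current model is already good enough.

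Set $h=\lfloor\lg V\rfloor$, $\rho_j=2^{j-h}$, $\delta=1/(60(h+1))$ and $m=\lceil\lg(V/\delta)\rceil$. For a large absolute constant $C$, let

$$D=CB^2\Big(Vdm^2+\frac{d^2}{\varepsilon^3\delta}\Big),\qquad K=\Big\lceil\frac{162}\delta\Big(n^{2/3}(D/\varepsilon)^{1/3}+D/\varepsilon\Big)\Big\rceil.$$

Since $d\le\varepsilon^3V$, we have $D=\tilde O(Vd)$. A *$\rho$-sample* contains each cell with probability $\rho$, with $2m$-wise independence. It is represented by a polynomial hash function of $\tilde O(1)$ bits.

**Algorithm 1** FIND-PMI-EMBEDDING

---

1. For $j=0,\dots,h$, independently draw a $\rho_j$-sample $\Omega_j$ and create a table of capacity $K$ for it.
2. For each pair in the stream, update the marginals and every table whose sample contains the pair.
3. Set $L_{-1}=0$.
4. For $j=0,\dots,h$:
   - decode table $j$ with $g(L_{j-1})$, and return $L_{j-1}$ if the result is not accepted;
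   - let $A_j$ equal $M/\rho_j$ on $\Omega_j$ and $0$ elsewhere;
   - find $L_j$ of rank at most $d$ with $\|A_j-L_j\|_F^2\le(1+\gamma)\|A_j-(A_j)_d\|_F^2$, where $\gamma=1/(B^2V^4)$.
5. Return $L_h$.

---

The matrices $A_j$ need not be stored, since any entry can be recomputed from the adjusted table and $L_{j-1}$. Subspace iteration finds $L_j$ with probability $0.99$ in $O(\gamma^{-1}\log V)$ iterations, holding $O(Vd)$ numbers [Musco and Musco, 2015, Theorem 1]. Taking the best of $O(\log(1/\delta))$ runs makes the failure probability at most $\delta$. Note that $\gamma\le\varepsilon$ and $\gamma\|A_j\|_F^2\le1$.

**Lemma 4:** Let $A$ be formed as above from a $\rho$-sample, where $1/V\le\rho\le1$. With probability at least $1-2\delta$, every $L$ of rank at most $d$ with $\|A-L\|_F^2\le\|A-A_d\|_F^2+1$ satisfies

$$\|M-L\|_F^2\le(1+\varepsilon/2)\,\mathrm{OPT}+D/\rho.$$

**Proof of Lemma 4:** The entries of $N=A-M$ have mean zero, variance at most $B^2/\rho$, and magnitude at most $B/\rho$. Put $a=B\sqrt{V/\rho}$, which is at least $B/\rho$.

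*The spectral norm.* Suppose first that the entries are fully independent. Each row and column has total variance at most $a^2$, so the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6] gives

$$\Pr(\|N\|_2\ge a\tau)\le2V\exp\Big(-\frac{\tau^2}{2+2\tau/3}\Big).$$

This probability is then at most $2Ve^{-3\tau/8}$ for all $\tau\ge0$, trivially so for $\tau<1$. Integrating,

$$\mathbb E\,\mathrm{tr}\big((NN^\top)^m\big)\le V\,\mathbb E\|N\|_2^{2m}\le2V^2(6ma)^{2m}.$$

The trace has degree $2m$ in the sampling indicators, so its expectation is unchanged under $2m$-wise independence. By Markov's inequality, except with probability $2V^24^{-m}\le\delta$,

$$\|N\|_2^2\le144m^2B^2V/\rho. \tag{5}$$

*The leading directions.* Let $\eta=\varepsilon/8$ and $r=\min\{V,d+\lceil d/\eta\rceil\}$. Let $P$ and $Q$ project onto the first $r$ left and right singular vectors of $M$, so that $PMQ=M_r$. Put $\sigma=\|M-M_r\|_2$. The choice of $r$ ensures $d\sigma^2\le\eta\,\mathrm{OPT}$. By pairwise independence,

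$$\mathbb E\|PNQ\|_F^2=\sum_{x,y}\mathrm{Var}(N_{xy})P_{xx}Q_{yy}\le B^2r^2/\rho.$$

Hence, except with probability $\delta$,

$$\|PNQ\|_F^2\le B^2r^2/(\rho\delta). \tag{6}$$

*The excess error.* Let $E=\|M-L\|_F^2-\mathrm{OPT}\ge0$, and let $Y=L-PLQ$, which has rank at most $2d$. By orthogonality, and because $PLQ$ has rank at most $d$,

$$\begin{aligned}\|M-L\|_F^2&=\|M_r-PLQ\|_F^2+\|M-M_r-Y\|_F^2\\&\ge\|M_r-M_d\|_F^2+\|M-M_r\|_F^2+\|Y\|_F^2-2\sigma\sqrt{2d}\,\|Y\|_F.\end{aligned}$$

The first two terms sum to $\mathrm{OPT}$. So $E\ge\|Y\|_F^2/2-4d\sigma^2$, and $\|Y\|_F^2\le2E+8\eta\,\mathrm{OPT}$. The triangle inequality also gives $\|L-M_d\|_F^2\le4\,\mathrm{OPT}+2E$.

Expanding $\|A-L\|_F^2\le\|A-M_d\|_F^2+1$, we obtain

$$\begin{aligned}E&\le2\langle N,Y\rangle+2\langle PNQ,L-M_d\rangle+1\\&\le\tfrac18\|Y\|_F^2+16d\|N\|_2^2+\tfrac\eta4\|L-M_d\|_F^2+\tfrac4\eta\|PNQ\|_F^2+1\\&\le\tfrac12E+2\eta\,\mathrm{OPT}+16d\|N\|_2^2+\tfrac4\eta\|PNQ\|_F^2+1.\end{aligned}$$

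Rearranging and substituting (5) and (6) gives $E\le(\varepsilon/2)\mathrm{OPT}+D/\rho$. $\square$

**Proof of Theorem 2(b):** For the analysis, define every $L_j$ from the true matrix $A_j$. Then $L_{j-1}$ is independent of $\Omega_j$ and of table $j$. With probability at least $1-6\delta(h+1)=0.9$, the following hold at every level:

- the subspace iteration succeeds;
- the conclusions of Lemmas 2 and 4 hold;
- the number of wrong guesses inside $\Omega_j$ is at most $\rho_j/\delta$ times their total number (by Markov's inequality).

Assume these events. No wrong answer is accepted, so the algorithm computes these same matrices $L_j$ until it stops.

We claim that table $j$ is accepted whenever

$$\rho_j\|M-L_{j-1}\|_F^2\le10D/\varepsilon. \tag{7}$$

Indeed, apply Lemma 3 with $T=\max\{1,(\varepsilon n/D)^{1/3}\}$. The number of wrong guesses in $\Omega_j$ is at most $(2n/T+160T^2D/\varepsilon)/\delta\le K$.

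Condition (7) holds for $j=0$, because $\rho_0\|M\|_F^2\le2B^2V\le D$. For $j\ge1$, Lemma 4 bounds its left side by $2\rho_j\mathrm{OPT}+2D$. So if table $j$ is not accepted, then $\rho_j\mathrm{OPT}>4D/\varepsilon$. In that case the returned matrix satisfies

$$\|M-L_{j-1}\|_F^2\le(1+\varepsilon/2)\,\mathrm{OPT}+2D/\rho_j\le(1+\varepsilon)\,\mathrm{OPT}.$$

If every table is accepted, then $A_h=M$, and $L_h$ has squared error at most $(1+\gamma)\mathrm{OPT}$.

The $h+1$ tables take $\tilde O(K)$ bits, which is the stated bound because $Vd/\varepsilon\le n$. $\square$

The proof used low rank only through Lemma 4. The same method therefore fits word clusterings, low-rank-plus-sparse matrices, or any other finite family of models, if running time is disregarded.

**Corollary 1:** Let $\mathcal F$ be a known family of at most $2^b$ matrices with entries in $[-B,B]$, where $0<\varepsilon\le1/2$ and $V\le b\le\varepsilon^2n$. One pass and $\tilde O(n^{2/3}(b/\varepsilon^2)^{1/3})$ bits suffice to find $F\in\mathcal F$ whose squared distance from $M$ is within $1+\varepsilon$ of the minimum.

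**Proof of Corollary 1:** Use $t$-wise independent samples, for the least even $t\ge b+\lg(8/\delta)$, and let $L_j\in\mathcal F$ minimize the squared error on $\Omega_j$. A sum of $t$-wise independent variables in $[0,1]$ with mean $\mu$ deviates by $\Delta$ or more with probability at most $8((t\mu+t^2)/\Delta^2)^{t/2}$ [Bellare and Rompel, 1994].

Apply this, for each $F$, to the sampled values $(M_i-F_i)^2/(4B^2)$. With probability $1-\delta$, every such sum is within $2\sqrt{t\mu+t^2}\le\varepsilon\mu/8+16t/\varepsilon$ of its mean $\mu$. This gives the conclusion of Lemma 4, with $\mathrm{OPT}$ taken over $\mathcal F$ and $D=CB^2t/\varepsilon$. The rest of the proof is unchanged. $\square$

### 5.2 Mutual Information

A single cell can contribute much of $G$, so uniform samples no longer suffice. We instead scale the counts at random, and again subtract a rounded prediction after the pass.

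**Proof of Theorem 2(c):** Let $g_i$ be an integer nearest to $q_i$, and let $\phi_i=\phi(c_i,q_i)$. Put $T=\varepsilon\sqrt n$. If $c_i+q_i<T$, then (3) gives

$$(c_i-g_i)^2\le4(c_i-q_i)^2\le8T\phi_i. \tag{8}$$

Cells with $q_i=0$ are known to contribute nothing. In the others $1/n\le q_i\le n$. Since $\partial\phi/\partial t=\ln(t/q)$, a unit step within $\{0,\dots,n\}$ changes $\phi(\cdot,q_i)$ by at most $\beta^2:=1+2\ln n$. It therefore changes $\sqrt\phi$ by at most $\beta$, and for $t,t'\in\{0,\dots,n\}$,

$$\big|\sqrt{\phi(t,q_i)}-\sqrt{\phi(t',q_i)}\big|\le\beta|t-t'|. \tag{9}$$

*The algorithm.* Let $R=2\lceil100/\varepsilon^2\rceil$, and let $U$ be the least power of two with $U\ge6V^2/\varepsilon$. For each cell $i$ and each $j\in[R]$, take pairwise independent values $\xi_{ij}$, uniform on $\{1/U,2/U,\dots,1\}$. Put $w_{ij}=\lceil\xi_{ij}^{-1/2}\rceil$. Keep a CountSketch of the vector $(w_{ij}c_i)$, with failure probability $0.05$ and capacity

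$$K=\big\lceil\max\{2Rn/T,\;2560\beta^2RT(1+\ln U)/\varepsilon^2\}\big\rceil=\tilde O(\sqrt n/\varepsilon^3).$$

After the pass, subtract the sketch of $(w_{ij}g_i)$ to get estimates $\hat v_{ij}$ of $v_{ij}=w_{ij}(c_i-g_i)$. Let $\hat c_{ij}$ be an element of $\{0,\dots,n\}$ nearest to $g_i+\hat v_{ij}/w_{ij}$, or $0$ if $q_i=0$. Let $\hat\theta$ be the $(R/2)$-th largest of the numbers $\phi(\hat c_{ij},q_i)/\xi_{ij}$. Output $\hat\theta/(2\ell)$.

*The error from sketching.* By (1), at most $K$ coordinates of $v$ belong to cells with $c_i+q_i\ge T$. We have $\mathbb E\,w_{ij}^2\le4(1+\ln U)$. So by (8) and Markov's inequality, with probability $0.95$,

$$\mathrm{tail}_K(v)\le640RT(1+\ln U)\,G.$$

Then (4) gives $|\hat v_{ij}-v_{ij}|\le\varepsilon\sqrt G/(2\beta)$, and so $|\hat c_{ij}-c_i|\le\varepsilon\sqrt{G\xi_{ij}}/\beta$. By (9), every $\sqrt{\phi_i/\xi_{ij}}$ is estimated within $\varepsilon\sqrt G$. Writing $\theta$ for the $(R/2)$-th largest of the true values $\phi_i/\xi_{ij}$, we get

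$$\big|\sqrt{\hat\theta}-\sqrt\theta\big|\le\varepsilon\sqrt G.$$

In particular, the output is zero when $G=0$.

*The error from sampling.* Let $G>0$ and $\tau\ge G$. The number of values $\phi_i/\xi_{ij}$ that are at least $\tau$ has mean between $RG/\tau-RV^2/U$ and $RG/\tau$, and variance at most $R$. At $\tau=2G(1+\varepsilon)$ the mean is at most $R/2-R\varepsilon/3$. At $\tau=2G(1-\varepsilon)$ it is at least $R/2+R\varepsilon/3$. By Chebyshev's inequality, $\theta$ lies between these two thresholds except with probability $18/(R\varepsilon^2)\le0.09$.

With probability at least $0.8$, the output is therefore $(1\pm O(\varepsilon))I$. Rescaling $\varepsilon$ completes the proof. $\square$

## 6 Conclusions

Within the stated parameter ranges, we have settled the one-pass space complexity, up to logarithmic factors, of relative-error embeddings of smoothed PMI, of exact rank lists with Zipfian magnitudes, and of mutual information to fixed relative error. The upper and lower bounds meet for a common reason: a count can be hidden from a good model only by making it large, and large counts use up the stream.

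The results are asymptotic, and we report no experiments. Updates are fast, but decoding visits all $V^2$ cells, so the algorithms do not keep their answers current after each pair. Faster decoding in the same space, and tight bounds for weighted embedding objectives, are natural next problems.

## Footnotes

[1] The first choice adds one pseudocount to both the observed and the expected count. The second is the transformation in the text experiments of Liang *et al.* [2020], without their column weights. The third, which omits the marginals, is the one analyzed by them and by Jiang *et al.* [2021].
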